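# A Tight Regret Lower Bound for the Randomized Kriging Believer in Parallel Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the Bayesian cumulative regret of the randomized kriging believer (RKB) grows with the number $Q$ of parallel workers. RKB parallelizes a sequential Bayesian optimization algorithm by replacing pending observations with a posterior sample. Its known regret bound can exceed the sequential bound by a factor $\sqrt Q$. We show that the correct worst-case factor on finite domains is $Q^{1/4}$. In additive form, the cost of parallelization is $\sqrt Q\,\gamma_T$, where $\gamma_T$ is the maximum information gain over $T$ evaluations. Both statements are tight up to powers of $\log T$. The lower bound comes from one linear-kernel instance that is hard for all four acquisition functions with which RKB was analyzed. On this instance, the original kriging believer with an upper confidence bound does not suffer the loss. The upper bound covers general base algorithms and asynchronous schedules.

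## 1 Introduction

Bayesian optimization (BO) chooses evaluations of an expensive function by maximizing an acquisition function (AF) computed from a Gaussian process (GP). In parallel BO (PBO), an input must be chosen while as many as $Q-1$ evaluations are still running. The kriging believer (KB) of Ginsbourger et al. (2010) fills in the missing values with the posterior mean and then calls a sequential algorithm.

Sugiura et al. (2026) proposed RKB, which fills them in with a posterior sample. The completed data then have the same law as the real data. As a consequence, RKB inherits the simple regret bound of its base algorithm with no dependence on $Q$. Cumulative regret is less well understood. On a finite domain $\mathcal X$, the sequential bound has order
$$
\sqrt{\mathcal L\,T\gamma_T},\qquad \mathcal L=\log(|\mathcal X|T),
$$
and their bound for RKB can be $\sqrt Q$ times larger. They left open whether this loss can be avoided without an initial phase of uncertainty sampling.

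The equality in law suggests that the loss might be an artifact of the proof. We show that a factor $Q^{1/4}$ is real and that the rest can be removed. We obtain three results:

1. We construct an instance on which RKB has regret $\Omega(T\sqrt{\mathcal L})$, the order of random search, although $\gamma_T=O(T\log^2T/\sqrt Q)$ (Theorem 1). The number of batches can be any polynomial in $Q$.
2. We prove the matching upper bound $\tilde O\big(\sqrt{\mathcal L}\,(\sqrt{T\gamma_T}+\sqrt Q\,\gamma_T+Q)\big)$ (Theorem 2). The two theorems determine exactly which powers of $Q$ are admissible (Corollary 3).
3. We show that randomization causes the loss. With the same AF and the same workers, KB beats RKB on our instance by a factor $\Omega(Q^{1/4}/\log Q)$ (Corollary 4).

Throughout, $\tilde O$ hides powers of $\log T$ only. The dependence on $|\mathcal X|$ is always displayed.

### 1.1 Related work

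**Regret upper bounds for PBO.** The analyses of Desautels et al. (2014) and Kandasamy et al. (2018) either lose a factor depending on $Q$ or begin with uncertainty sampling. Nava et al. (2022) removed this factor for the simple regret of parallel Thompson sampling. The closest result since Sugiura et al. (2026) is that of Takeno and Iwazaki (2026). For a fixed delay, they show that the usual sum of posterior variances obeys the sequential bound outside at most $6Q\gamma_T+Q$ iterations. They apply this to batched Thompson sampling in the frequentist setting. Inserted into the analysis of RKB, their lemma gives an additive term of order $Q\gamma_T$. We reduce this term to $\sqrt Q\,\gamma_T$ and prove that the new exponent is optimal. Additive costs are also known for other algorithms in linear and kernel bandits (Chan et al., 2021; Vakili et al., 2023).

**Regret lower bounds.** Scarlett (2018) treats sequential Bayesian optimization in one dimension, and Ma et al. (2026) treat batched optimization in the frequentist setting. Such bounds apply to all algorithms, so they cannot distinguish two ways of imputing pending data. We know of no earlier lower bound specific to RKB.

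**Gaussian geometry.** Our instance is built from roughly $e^{\sqrt d}$ random points on the sphere in $\mathbb R^d$. Nazarov (2003) used this configuration to construct convex sets of maximal Gaussian perimeter, and Nadimpalli and Pascale (2025) analyze it through dilations. The link between a sharply concentrated maximum and many unrelated near-maximizers is due to Chatterjee (2014) and Ding et al. (2015). Our upper bound uses a standard tool of that literature, Gaussian integration by parts applied to a soft maximum.

## 2 Preliminaries

### 2.1 Problem statement

We maximize $f$ over a finite set $\mathcal X$ with $|\mathcal X|\ge3$. Let $f^*=\max_xf(x)$, and let $x^*$ be uniform among the maximizers. Iteration $t\in[T]$ starts an evaluation at $x_t$, whose result is $y_t=f(x_t)+\varepsilon_t$.

The results available at iteration $t$ have indices $\mathcal N_{t-1}\subset[t-1]$. These sets increase with $t$ and satisfy $|\mathcal N_{t-1}|\ge t-Q$. The other indices in $[t-1]$ are *pending*. We assume that $T\ge Q$ and that the schedule $(\mathcal N_t)$ is deterministic. Independent random schedules are covered by conditioning. The *synchronous* schedule is $\mathcal N_{t-1}=[Q\lfloor(t-1)/Q\rfloor]$, which divides the iterations into batches of size $Q$.

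### 2.2 Gaussian process regression

**Assumption 2.1.** *The objective satisfies $f\sim\mathcal{GP}(0,k)$ with $k(x,x)\le1$. The noises $\varepsilon_t\sim N(0,\sigma_{\rm noise}^2)$ are independent of each other and of $f$, with $\sigma_{\rm noise}>0$.*

Write $\mathcal D_S=\{(x_i,y_i)\}_{i\in S}$ and $\mathcal D_t=\mathcal D_{[t]}$. The GP posterior $p(f\mid\mathcal D)$ has mean $\mu(x;\mathcal D)$ and standard deviation $\sigma(x;\mathcal D)$. The latter depends only on the inputs in $\mathcal D$.

### 2.3 Acquisition functions for BO

A base algorithm $\mathcal A$ maps a data set to an input, possibly at random. The following four maximize a function $\alpha$ of the posterior mean $\mu$, the standard deviation $\sigma$, and a *level* $\lambda_t$. Below, $E_t$ is standard exponential and $z$ is standard normal, with distribution function $\Phi$ and density $\phi$.

| Algorithm | $\alpha(\mu,\sigma)$ | Level |
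|---|---|---|
| UCB (Srinivas et al., 2010) | $\mu+\lambda_t\sigma$ | $\lambda_t^2=2\log(\lvert\mathcal X\rvert t^2/\sqrt{2\pi})$ |
| IR-UCB (Takeno et al., 2023) | $\mu+\lambda_t\sigma$ | $\lambda_t^2=2\log(\lvert\mathcal X\rvert/2)+2E_t$ |
| PIMS (Takeno et al., 2024) | $1-\Phi((\lambda_t-\mu)/\sigma)$ | maximum of a posterior sample path |
| EIMS (Takeno et al., 2025) | $\mathbb E_z(\mu+\sigma z-\lambda_t)_+$ | maximum of a posterior sample path |

These are the algorithms and parameters analyzed by Sugiura et al. (2026), apart from Thompson sampling, for which RKB reduces to parallel Thompson sampling. We call them the *four standard algorithms*. Whenever we discuss them, we assume $\sigma_{\rm noise}=1$ and $k(x,x)\ge1/4$.

### 2.4 Kriging believers for PBO

At iteration $t$, KB replaces each pending $y_i$ by $\mu(x_i;\mathcal D_{\mathcal N_{t-1}})$. RKB draws $g_t\sim p(f\mid\mathcal D_{\mathcal N_{t-1}})$ and replaces each pending $y_i$ by $g_t(x_i)$ plus fresh $N(0,\sigma^2_{\rm noise})$ noise. Denoting the completed data by $\mathcal D^{\rm RKB}_{t-1}$, it selects $x_t=\mathcal A(\mathcal D^{\rm RKB}_{t-1})$.

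Let $\mathcal F_t$ be generated by $x_1,\dots,x_{t-1}$ and $(y_i)_{i\in\mathcal N_{t-1}}$. The probability of selecting $x_1,\dots,x_t$ depends on $f$ and the real noises only through $(y_i)_{i\in\mathcal N_{t-1}}$. Bayes' rule therefore gives two facts.

- **(F1)** If $\mathcal N_{t-1}\subset S\subset[t]$, then given $x_1,\dots,x_t$ and $(y_i)_{i\in S}$, the law of $f$ is $p(f\mid\mathcal D_S)$. The noises outside $S$ remain independent Gaussians. In particular, $x_t$ and $f$ are independent given $\mathcal F_t$.
- **(F2)** Given $\mathcal F_t$, the pairs $(g_t,\mathcal D^{\rm RKB}_{t-1})$ and $(f,\mathcal D_{t-1})$ have the same law.

### 2.5 Bayesian regret and maximum information gain

The Bayesian cumulative regret (BCR) and the maximum information gain are
$$
{\rm BCR}_T=\sum_{t=1}^T\mathbb E[f^*-f(x_t)],\qquad
\gamma_T=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+\sigma_{\rm noise}^{-2}[k(x_i,x_j)]_{i,j}\big).
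$$
Put $C_1=2/\log(1+\sigma_{\rm noise}^{-2})$ and $C_2=2+2\log(|\mathcal X|/2)$. Every sequence of at most $T$ inputs satisfies (Srinivas et al., 2010, Lemmas 5.3 and 5.4)
$$
\sum_t\log\big(1+\sigma_{\rm noise}^{-2}\sigma^2(x_t;\mathcal D_{t-1})\big)\le2\gamma_T,\qquad
\sum_t\sigma^2(x_t;\mathcal D_{t-1})\le C_1\gamma_T. \tag{1}
$$
Let $W$ be a centered Gaussian vector on $\mathcal X$ with standard deviations $s(x)$. Then $\mathbb E\max_{x:s(x)>0}(W(x)/s(x))_+^2\le C_2$ (Takeno et al., 2024; Sugiura et al., 2026, Lemma B.3). By the Cauchy–Schwarz inequality, every random input $X$ satisfies
$$
\mathbb E\,W(X)\le\sqrt{C_2\,\mathbb E\,s^2(X)}. \tag{2}
$$
In particular, $\mathbb Ef^*\le\sqrt{C_2}$.

## 3 A hard instance for the randomized kriging believer

Fix a small $\delta>0$ and set
$$
L=\frac{\log T}{\delta},\qquad d=\Big\lceil\frac{\log T}{\delta^2}\Big\rceil,\qquad
N_0=\frac{d}{2(80\delta)^2},\qquad m=\Big\lfloor\frac{3T}{N_0}\Big\rfloor+1 .
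$$
Let $V$ and $V'$ be sets of $\lceil e^L\rceil$ and $\lceil e^LT^{31}\rceil$ unit vectors in $\mathbb R^d$. They are fixed by the probabilistic method in Lemma A.4.

The domain has $m$ *ordinary blocks* $\{j\}\times V$, for $j\in[m]$, and one *reserve block* $\{0\}\times V'$. With independent $\theta_0,\dots,\theta_m\sim N(0,I_d)$, define
$$
f(j,v)=\langle\theta_j,v\rangle\quad(j\in[m]),\qquad f(0,v)=(1-\delta)\langle\theta_0,v\rangle,\qquad\sigma_{\rm noise}=1 .
$$
This is the linear kernel on a finite subset of the unit ball of $\mathbb R^{(m+1)d}$.

Here is an informal account of why the instance is hard. An input in an untouched ordinary block has $(\mu,\sigma)=(0,1)$. All four algorithms have $\lambda_t\approx\sqrt{2L}$, and they prefer another input to an untouched one roughly when $\mu/\lambda_t+\sigma>1$.

Suppose that pending queries have reduced the typical standard deviation in a block to $s$. The largest fantasized mean in that block is then about $\sqrt{2L(1-s^2)}$. Since
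$$
\sqrt{1-s^2}+s>1\qquad(0<s<1),
$$
almost every fantasy gives RKB a reason not to open another block. This continues until $s$ is of order $\delta$, which takes about $d/\delta^2$ queries. If $Q$ is larger than this, the queries are made before any real value from the block arrives. Each of them has expected value $0$, whereas $f^*\approx\sqrt{2L}$. KB keeps the mean of such a block at zero and so moves on.

The maximum of a block must be predictable to relative accuracy $\delta$. This requires $d\approx\delta^{-2}$ and hence $Q\approx\delta^{-4}$, which explains the exponent $1/4$. The reserve block keeps $\lambda_t$ slightly above the values in the ordinary blocks, so that RKB does not settle in a block it already knows.

## 4 Regret analysis

### 4.1 Condition on the base algorithm

The upper bound uses the following property, which follows from Condition 1 of Sugiura et al. (2026) by the Cauchy–Schwarz inequality.

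**Condition 1.** *There are $\zeta_t,\xi_t\ge0$ such that, for every data set $\mathcal D$ of size $t-1$, the input $x=\mathcal A(\mathcal D)$ and an independent $g\sim p(f\mid\mathcal D)$ satisfy*
$$
\mathbb E[\max g-g(x)]\le\sqrt{\zeta_t\,\mathbb E\,\sigma^2(x;\mathcal D)}+\xi_t .
$$

Put $\bar\zeta=\max_{t\le T}\zeta_t$ and $\Xi=\sum_{t\le T}\xi_t$. The sequential regret bound is
$$
B_T=\sqrt{C_1\gamma_T\textstyle\sum_{t\le T}\zeta_t}+\Xi .
$$
The four standard algorithms satisfy the condition with $\bar\zeta=O(\mathcal L)$ and $\Xi=O(1)$ (Appendix D).

### 4.2 Regret bounds

Our main result is the lower bound.

**Theorem 1 (BCR lower bound).** *There are absolute constants $\delta_0,c,C>0$ with the following property. Let $0<\delta\le\delta_0$, and let the integers $T\ge Q\ge3$ satisfy*
$$
Q\ge256\,\delta^{-4}\log(1/\delta)\log T. \tag{3}
$$
*Then $V$ and $V'$ can be chosen so that the instance of Section 3 has*
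$$
\delta^{-1}\log T\le\mathcal L\le2\delta^{-1}\log T,\qquad\gamma_T\le C\delta^2\log(1/\delta)\,T,
$$
*and synchronous RKB with any of the four standard algorithms, under any tie-breaking rule, satisfies*
$$
{\rm BCR}_T\ge c\,T\sqrt{\mathcal L}.
$$

The proof is in Appendix A.

The choice $\delta=(64\log Q\log T/Q)^{1/4}$ satisfies (3). It is admissible whenever $\log T$ is at most a small multiple of $Q/\log Q$. With new absolute constants, it gives
$$
\gamma_T\le\frac{C\,T\log^2T}{\sqrt Q},\qquad
{\rm BCR}_T\ge c\sqrt{\mathcal L}\,\max\Big\{T,\ \frac{Q^{1/4}\sqrt{T\gamma_T}}{\log T},\ \frac{\sqrt Q\,\gamma_T}{\log^2T}\Big\}. \tag{4}
$$
Random search has regret $T\,\mathbb Ef^*=O(T\sqrt{\mathcal L})$. Thus RKB can stay within a constant factor of random search for almost exponentially many batches.

The main difficulty in the proof is that the fantasies determine the design within a block, so its posterior covariance need not be isotropic. We show that a single set $V$ retains RKB under every design that has not yet reduced the average variance to order $\delta^2$.

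The next theorem shows that no instance is substantially worse.

**Theorem 2 (BCR upper bound).** *Let Assumption 2.1 and Condition 1 hold, and put $\Lambda=2+\log_2(T/Q)$. For every schedule, RKB satisfies*
$$
{\rm BCR}_T\le B_T+8\sqrt{C_1C_2T\gamma_T}+10\Lambda^{3/2}\sqrt{C_1\bar\zeta Q}\;\gamma_T+8\Lambda\Xi\sqrt{\gamma_T}+9\Lambda Q\,\mathbb Ef^* .
$$

The proof is in Appendix B.

We start from the decomposition of Sugiura et al. (2026), which splits the regret into the regret on the fantasy $g_t$ and the error $g_t(x_t)-f(x_t)$. They bound the error for an arbitrary $x_t$. We use the fact that $x_t$ nearly maximizes $g_t$.

Suppose that the pending queries carry information $\Gamma$. Dilating their contribution to $g_t$ by a factor of about $1+\Gamma^{-1/2}$ hardly changes the law of $g_t$. We deduce that the error of a near-maximizer is controlled by the error of the exact maximizer plus about $\sqrt\Gamma$ times its suboptimality. The errors of the exact maximizers telescope over time.

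Together, the theorems identify the best possible dependence on $Q$.

**Corollary 3 (Optimal exponents).** *Fix one of the four standard algorithms, and let $a,b\ge0$ and $q\ge1$. The bound*
$$
{\rm BCR}_T=\tilde O\Big(\sqrt{\mathcal L}\,\big(Q^a\sqrt{T\gamma_T}+Q^b\gamma_T+Q^q\big)\Big)
$$
*holds for RKB uniformly over finite domains, kernels, schedules, and $T\ge Q\ge3$ if and only if $a\ge1/4$ or $b\ge1/2$.*

In particular, no additive polynomial in $Q$ can absorb the loss. The loss is also not forced by parallel evaluation itself.

**Corollary 4 (Separation from KB).** *For every sufficiently large $Q$ and $T=Q^2$, there is an instance on which the BCR of synchronous RKB-UCB is at least $cQ^{1/4}/\log Q$ times the BCR of synchronous KB-UCB. The same holds with sequential UCB in place of KB-UCB. Here $c>0$ is an absolute constant, and all three methods use the same $\lambda_t$.*

Both corollaries are proved in Appendix C.

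These are worst-case statements. The instance depends on $Q$ and $T$, its dimension is large, and the constants in the lower bound are far from practical. In (4), $\log|\mathcal X|$ is itself of order $Q^{1/4}$, up to powers of $\log T$. The theorem therefore also shows that a bound $\tilde O(\mathcal L^{a}\sqrt{T\gamma_T})+{\rm poly}(Q,\mathcal L)$ for RKB requires $a\ge3/2$, compared with $a=1/2$ in the sequential case. It makes no claim about a fixed kernel in a fixed dimension.

## 5 Conclusion

We determined the worst-case dependence of the cumulative regret of RKB on the number of workers, up to powers of $\log T$. Parallelization multiplies the sequential bound by $Q^{1/4}$, or adds a term proportional to $\sqrt Q\,\gamma_T$, and neither exponent can be lowered. Posterior sampling gives RKB its $Q$-independent simple regret guarantee, but it can make the cumulative regret polynomially larger than that of KB.

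Two questions remain. Our bounds differ by logarithmic factors. We also do not know whether the lower bound holds for Gaussian or Matérn kernels in growing dimension.

## References

- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- J. Chan, A. Pacchiano, N. Tripuraneni, Y. S. Song, P. Bartlett, and M. I. Jordan. Parallelizing contextual bandits. arXiv:2105.10590, 2021.
- S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
- T. Desautels, A. Krause, and J. W. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 2014.
- J. Ding, R. Eldan, and A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Annals of Probability*, 2015.
- D. Ginsbourger, R. Le Riche, and L. Carraro. Kriging is well-suited to parallelize optimization. In *Computational Intelligence in Expensive Optimization Problems*, 2010.
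- K. Kandasamy, A. Krishnamurthy, J. Schneider, and B. Póczos. Parallelised Bayesian optimisation via Thompson sampling. *AISTATS*, 2018.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.
- C. Ma, K. Chen, and J. Scarlett. Batched kernelized bandits: Refinements and extensions. arXiv:2603.12627, 2026.
- S. Nadimpalli and C. Pascale. On the maximal Gaussian perimeter of convex sets, revisited. arXiv:2508.20079, 2025.
- E. Nava, M. Mutný, and A. Krause. Diversified sampling for batched Bayesian optimization with determinantal point processes. *AISTATS*, 2022.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 2003.
- J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.
- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
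- S. Sugiura, I. Takeuchi, and S. Takeno. Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470, 2026.
- S. Takeno, Y. Inatsu, and M. Karasuyama. Randomized Gaussian process upper confidence bound with tighter Bayesian regret bounds. *ICML*, 2023.
- S. Takeno, Y. Inatsu, M. Karasuyama, and I. Takeuchi. Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. *ICML*, 2024.
- S. Takeno, Y. Inatsu, M. Karasuyama, and I. Takeuchi. Regret analysis of posterior sampling-based expected improvement for Bayesian optimization. *TMLR*, 2025.
- S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

## A Proof of Theorem 1

Throughout, $\delta_0$ is a sufficiently small absolute constant. From (3) and the definitions in Section 3,
$$
T\ge\delta^{-4},\qquad \delta^{-1}\le L\le\min\{T,\delta d\},\qquad \log T\le\delta^2d\le2\log T,\qquad d\le N_0\le Q .
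$$
Define $b_a=(1+a\delta)\sqrt{2L}$. For $|a|\le20$,
$$
e^{-L}T^{-2a-1}\le e^{-b_a^2/2}\le e^{-L}T^{-2a}. \tag{5}
$$
Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^d$, and write $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$.

If $Y\sim N(0,A)$ with $A\preceq I$, then $\|Y\|$ is a 1-Lipschitz function of a standard Gaussian vector. The Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013) give
$$
\Pr\big(\big|\|Y\|-\sqrt{{\rm tr}A}\big|>1+z\big)\le2e^{-z^2/2}\qquad(z\ge0). \tag{6}
$$
Taking $z=2\sqrt{\log T}$ yields
$$
\Pr\big(\big|\|Y\|-\sqrt{{\rm tr}A}\big|>3\delta\sqrt d\big)\le2T^{-2}. \tag{7}
$$

We need four lemmas. The first lets us treat the four algorithms together.

**Lemma A.1.** *Let $\alpha$ be one of the four AFs, with level $\lambda>0$, and let $0<\sigma\le1$.*

1. *If $\alpha(\mu,\sigma)\ge\alpha(0,1)$, then $\mu\ge\lambda(1-\sigma)$.*
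2. *If $\mu>(\lambda+1/\lambda)(1-\sigma)$, then $\alpha(\mu,\sigma)>\alpha(0,1)$.*

*Proof.* For UCB, IR-UCB, and PIMS, the difference $\alpha(\mu,\sigma)-\alpha(0,1)$ has the sign of $\mu-\lambda(1-\sigma)$.

For EIMS, $\mu<\lambda(1-\sigma)$ implies $\alpha(\mu,\sigma)<\sigma\alpha(0,1)\le\alpha(0,1)$, which proves part 1. Moreover,
$$
\alpha(\mu,\sigma)\ge\mathbb E[(\mu+\sigma z-\lambda)\mathbf 1\{z>\lambda\}]=\alpha(0,1)+\mu(1-\Phi(\lambda))-(1-\sigma)\phi(\lambda).
$$
Part 2 follows from the Mills ratio bound $\phi(\lambda)\le(\lambda+1/\lambda)(1-\Phi(\lambda))$. ∎

**Lemma A.2.** *Let $u$ be a unit vector, let $0\preceq\Sigma\preceq I$, and put $s=\sqrt{{\rm tr}\,\Sigma/d}$. For $|a|\le20$,*
$$
\omega\big\{v:\ \sqrt d\,\langle u,v\rangle\ge b_{a-6},\ \ \|v\|_\Sigma\ge s-9\delta\big\}\ge e^{-L}T^{-2a-2}.
$$

*Proof.* Write $v=G/\|G\|$ with $G=zu+W$, where $z\sim N(0,1)$ and $W\sim N(0,I-uu^\top)$ are independent.

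The covariance of $\Sigma^{1/2}W$ has trace at least ${\rm tr}\,\Sigma-1$, and $1\le\delta\sqrt d$. By (7), with probability at least $1/2$,
$$
\|W\|\le(1+3\delta)\sqrt d,\qquad\|W\|_\Sigma\ge(s-4\delta)\sqrt d .
$$
This event is invariant under $W\mapsto-W$. Hence, with probability at least $1/4$, it holds together with $u^\top\Sigma W\ge0$.

Independently, $z\in[b_a,b_a+1/b_a]$ with probability at least
$$
\frac{e^{-b_a^2/2}}{12b_a}\ge4e^{-L}T^{-2a-2},
$$
where we used (5) and $48b_a\le T$.

On the intersection of these events, $z^2\le3L\le3\delta d$, so $\|G\|\le(1+5\delta)\sqrt d$. Also $\|G\|_\Sigma\ge\|W\|_\Sigma$. Therefore $\sqrt d\langle u,v\rangle\ge(1-5\delta)b_a\ge b_{a-6}$ and $\|v\|_\Sigma\ge s-9\delta$. ∎

For $\hat\theta\in\mathbb R^d$, define the set of *attractive directions*
$$
\mathcal G(\hat\theta,\Sigma)=\big\{v:\ \|v\|=1,\ \langle\hat\theta,v\rangle>b_{18}(1-\|v\|_\Sigma)\big\}.
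$$

**Lemma A.3.** *Let $0\prec\Sigma\preceq I$ with $\Sigma\ne I$ and ${\rm tr}\,\Sigma\ge(80\delta)^2d$. If $\hat\theta\sim N(0,I-\Sigma)$, then with probability at least $1-3T^{-2}$,*
$$
\omega(\mathcal G(\hat\theta,\Sigma))\ge e^{-L}T^4 .
$$

*Proof.* Put $P=I-\Sigma$, $s=\sqrt{{\rm tr}\,\Sigma/d}$, and $r=\sqrt{1-s^2}$. By (7), except with probability $2T^{-2}$,
$$
(r-3\delta)\sqrt d\le\|\hat\theta\|\le(r+3\delta)\sqrt d .
$$
We work on this event.

*Case 1: $r\ge80\delta$.* Apply Lemma A.2 with $u=\hat\theta/\|\hat\theta\|$ and $a=-3$. We have $b_{-9}/b_{18}\ge1-27\delta$. Hence, on a set of measure at least $e^{-L}T^4$,
$$
\frac{\langle\hat\theta,v\rangle}{b_{18}}+\|v\|_\Sigma\ge(r-3\delta)(1-27\delta)+s-9\delta\ge r+s-39\delta .
$$
Concavity gives $x+\sqrt{1-x^2}\ge1+x/2$ on $[0,1/\sqrt2]$. Thus $r+s\ge1+\min\{r,s\}/2\ge1+40\delta$, and every such $v$ is attractive.

*Case 2: $r<80\delta$.* Put $R=\|\hat\theta\|^2$. Then $R\le2\cdot83^2\log T$, and $R>0$ almost surely. Let $\nu$ be the standard Gaussian measure on $\mathbb R^d$.

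The unconditional law of $R$ is that of $\|G\|_P^2$ for $G\sim\nu$. This law is continuous because $P\ne0$. Consequently, $\nu\{G:\|G\|_P^2\le R\}$ is uniform on $[0,1]$, and it is at least $T^{-2}$ except with probability $T^{-2}$. In that case, by symmetry,
$$
A=\{G:\ \|G\|_P^2\le R,\ \langle\hat\theta,G\rangle\ge0\}\quad\text{satisfies}\quad\nu(A)\ge T^{-2}/2 .
$$
Let $h(G)=e^{-\langle\hat\theta,G\rangle-R/2}$. Then $\nu(A+\hat\theta)=\int_Ah\,d\nu$ and $\int h^{-1}d\nu=e^R$. The Cauchy–Schwarz inequality gives
$$
\nu(A+\hat\theta)\ge\nu(A)^2e^{-R}\ge T^{-K},\qquad K=2\cdot83^2+5 .
$$

Every $G\in A+\hat\theta$ has $\langle\hat\theta,G\rangle\ge R$ and $\|G\|_P\le2\sqrt R$. For $v=G/\|G\|$, it follows that
$$
\langle\hat\theta,v\rangle\ge\frac R{\|G\|},\qquad1-\|v\|_\Sigma\le1-\|v\|_\Sigma^2=\|v\|_P^2\le\frac{4R}{\|G\|^2}.
$$
So $v$ is attractive whenever $\|G\|>4b_{18}$.

Since $4b_{18}\le8\sqrt{\delta d}<\sqrt d/2-1$, inequality (6) gives $\nu\{\|G\|\le4b_{18}\}\le2e^{-d/8}$. For small $\delta$, we conclude that
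$$
\omega(\mathcal G(\hat\theta,\Sigma))\ge T^{-K}-2T^{-1/(8\delta^2)}\ge T^{4-1/\delta}=e^{-L}T^4 .\qquad∎
$$

We now fix the two point sets. The design depends on $V$ itself, and we handle this dependence by a sample compression argument (Littlestone and Warmuth, 1986).

**Lemma A.4.** *There are sets $V$ and $V'$ of the sizes given in Section 3 with the following properties.*

1. *Let $1\le N\le T$, let $w_1,\dots,w_N\in V$ with repetitions allowed, and put $\Sigma=(I+\sum_iw_iw_i^\top)^{-1}$. If ${\rm tr}\,\Sigma\ge(80\delta)^2d$ and $\hat\theta\sim N(0,I-\Sigma)$, then $\Pr(V\cap\mathcal G(\hat\theta,\Sigma)=\emptyset)\le4T^{-2}$.*
2. $\Pr\big(\max_{v\in V'}f(0,v)<b_3\big)\le3T^{-2}$.

*Proof.* Draw $V=\{v_1,\dots,v_n\}$ independently from $\omega$, with $n=\lceil e^L\rceil\ge2T$. Put $p=e^{-L}T^4$. For a sequence $\mathbf i\in[n]^N$ with $1\le N\le T$, let $\Sigma_{\mathbf i}$ be the corresponding matrix, and define
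$$
q_{\mathbf i}(V)=\Pr_{\hat\theta\sim N(0,I-\Sigma_{\mathbf i})}\big(\omega(\mathcal G(\hat\theta,\Sigma_{\mathbf i}))\ge p,\ \ V\cap\mathcal G(\hat\theta,\Sigma_{\mathbf i})=\emptyset\big).
$$
At least $n-T$ points of $V$ are independent of $(\Sigma_{\mathbf i},\hat\theta)$. Hence $\mathbb E\,q_{\mathbf i}(V)\le(1-p)^{n-T}\le e^{-T^4/2}$.

There are at most $Tn^T\le e^{2T^2}$ sequences, so $\mathbb E\sum_{\mathbf i}q_{\mathbf i}(V)<T^{-2}$. Choose a realization with distinct points for which this sum is at most $T^{-2}$. Lemma A.3 then gives part 1.

Draw the points of $V'$ independently from $\omega$ as well. By (7), $\|\theta_0\|\ge(1-3\delta)\sqrt d$ except with probability $2T^{-2}$. On this event, Lemma A.2 with $a=14$ gives a set of measure at least $e^{-L}T^{-30}$ on which
$$
(1-\delta)\langle\theta_0,v\rangle\ge(1-4\delta)b_8\ge b_3 .
$$
The set $V'$ misses it with probability at most $e^{-T}<T^{-2}$. Averaging over $V'$ gives a realization satisfying part 2. ∎

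**Proof of Theorem 1.**

*Step 1: size and information gain.* Since $m\le T$,
$$
e^LT^{31}\le|\mathcal X|\le e^LT^{32}, \tag{8}
$$
which gives $L\le\mathcal L\le2L$.

The total dimension is $d'=(m+1)d\le5Td/N_0=64000\,\delta^2T$. The arithmetic–geometric mean inequality gives $\gamma_T\le\frac{d'}2\log(1+T/d')$. This expression increases with $d'$, so $\gamma_T\le C\delta^2\log(1/\delta)T$.

*Step 2: a good event.* Let $\tilde\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation given $\mathcal D^{\rm RKB}_{t-1}$.

An ordinary block that has received the queries $w_1,\dots,w_N$, pending or not, has covariance $\Sigma=(I+\sum_iw_iw_i^\top)^{-1}$. Call it *saturated* if ${\rm tr}\,\Sigma<(80\delta)^2d$. The arithmetic–geometric mean inequality gives
$$
\log\det\Sigma^{-1}\le d\log(1+N/d),\qquad\text{and}\qquad\log\det\Sigma^{-1}\ge d\log(2N_0/d)\ \text{ if saturated}. \tag{9}
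$$
A saturated block therefore has $N\ge2N_0-d\ge N_0$.

A block is *opened* by its first query. Call an ordinary block *new* at iteration $t$ if it was opened earlier in the current batch. Let $\mathcal E$ be the event that, for every $t\le T$:

- (E1) $b_3\le\lambda_t\le b_{17}$.
- (E2) $\tilde\mu_t(x)\le b_2$ for every $x$ in an ordinary block.
- (E3) If some new block is unsaturated, then some $x$ satisfies $\tilde\mu_t(x)>b_{18}(1-\sigma_t(x))$.

We bound the three failure probabilities for a fixed $t$.

For UCB, (E1) always holds, by (5) and (8). For IR-UCB, it can fail only if $E_t>2\log T$. For PIMS and EIMS, (F1) and (F2) show that $\lambda_t$ has the law of $f^*$. Lemma A.4 bounds its lower tail, and $\Pr(f^*>b_{17})\le|\mathcal X|e^{-b_{17}^2/2}\le T^{-2}$. In all cases, (E1) fails with probability at most $4T^{-2}$.

For $x$ in an ordinary block, $\tilde\mu_t(x)$ is a conditional expectation of the standard normal variable $g_t(x)$. By Jensen's inequality it is 1-sub-Gaussian. Hence (E2) fails with probability at most $m|V|e^{-b_2^2/2}\le T^{-2}$.

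For (E3), condition on $\mathcal F_t$ and take the unsaturated new block $j$ of smallest index, if there is one. All its queries are pending, and the blocks are independent under the posterior. The fantasized posterior mean of $\theta_j$ therefore has law $N(0,I-\Sigma)$. By Lemma A.4, (E3) fails with probability at most $4T^{-2}$.

A union bound gives $\Pr(\mathcal E)\ge1-9/T\ge1/2$.

*Step 3: the queries on $\mathcal E$.* We show by induction that, at the start of every iteration, the reserve block and at least one ordinary block are untouched. This is true at $t=1$. Suppose that it holds up to iteration $t$.

An untouched ordinary input has AF value $\alpha(0,1)$. Lemma A.1(1) and (E1) therefore give
$$
\tilde\mu_t(x_t)\ge b_3(1-\sigma_t(x_t)).
$$
Reserve inputs have $(\mu,\sigma)=(0,1-\delta)$ and violate this inequality. So $x_t$ lies in an ordinary block, and (E2) gives $\sigma_t(x_t)\ge1-b_2/b_3\ge\delta/2$. Consequently,
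$$
\text{the query raises }\log\det\Sigma^{-1}\text{ of its block by }\log(1+\sigma_t^2(x_t))\ge\delta^2/8. \tag{10}
$$

Next, (E1) and $L\ge1/\delta$ give $\lambda_t+1/\lambda_t\le b_{18}$. By (E3) and Lemma A.1(2), no block is opened while a new block is unsaturated. Thus
$$
\text{of the blocks opened in a batch, all but the last become saturated in that batch}. \tag{11}
$$
After iteration $t$, at most $T/N_0+\lceil T/Q\rceil\le3T/N_0<m$ blocks have been opened. This completes the induction, and (10) and (11) hold throughout.

*Step 4: a constant fraction of the queries are blind.* Call a query *blind* if no real observation from its block is available when it is chosen. We continue to work on $\mathcal E$.

Consider a block that receives $N$ queries in total. By (9) and (10), $N\delta^2/8\le d\log(1+N/d)$. This inequality fails at $N/d=32\delta^{-2}\log(1/\delta)$, and $\log(1+z)/z$ is decreasing. Hence, by (3),
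$$
N\le32\,d\,\delta^{-2}\log(1/\delta)\le Q/4 .
$$

Call a block *regular* if it becomes saturated in the batch in which it is opened. By (11), at most $\lceil T/Q\rceil\le2T/Q$ opened blocks are not regular. These receive at most $T/2$ queries, so the regular blocks receive at least $T/2$.

Suppose that a regular block receives $F$ queries in its first batch and $N$ in total. Those $F$ queries are blind, and $N\ge F\ge N_0\ge d$. Applying (9) and (10) to the later queries gives
$$
(N-F)\frac{\delta^2}8\le d\log\frac{d+N}{2N_0}\le d\log\frac N{N_0}\le d\sqrt{N/N_0}.
$$
We have $8d/\delta^2=K_0N_0$ with $K_0=320^2$. Therefore
$$
N-F\le K_0\sqrt{N_0N}\le\frac N2+\frac{K_0^2F}2,\qquad\text{so}\qquad N\le(2+K_0^2)F .
$$
Summing over the regular blocks shows that, on $\mathcal E$, at least $T/(4+2K_0^2)$ queries are blind. With $c_0=1/(8+4K_0^2)$, we obtain
$$
\sum_{t=1}^T\Pr(x_t\text{ is blind})\ge c_0T .
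$$

*Step 5: regret.* Whether $x_t$ is blind is determined by $\mathcal F_t$ and $x_t$. If it is blind, (F1) shows that $f(x_t)$ is conditionally a centered Gaussian. Since $f^*-f(x_t)\ge0$ always, Lemma A.4(2) gives
$$
\mathbb E[f^*-f(x_t)]\ge b_3\Pr\big(x_t\text{ is blind},\ f(x_t)\le0,\ f^*\ge b_3\big)\ge b_3\Big(\tfrac12\Pr(x_t\text{ is blind})-3T^{-2}\Big).
$$
Summing over $t$ and using $b_3\ge\sqrt{2L}\ge\sqrt{\mathcal L}$ yields
$$
{\rm BCR}_T\ge b_3\Big(\frac{c_0T}2-\frac3T\Big)\ge\frac{c_0}4T\sqrt{\mathcal L}.\qquad∎
$$

## B Proof of Theorem 2

We need two lemmas. The first bounds how much a near-maximizer can profit from one independent component of a Gaussian process.

**Lemma B.1.** *Let $0\preceq P\preceq I$, and let $U\sim N(0,P)$ and $U'\sim N(0,I-P)$ be independent. For fixed numbers $\mu(x)$ and vectors $\varphi_x$, put*
$$
g(x)=\mu(x)+\langle\varphi_x,U+U'\rangle,\qquad Z(x)=\langle\varphi_x,U\rangle .
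$$
*Let $X^*$ be uniform among the maximizers of $g$. Then $\mathbb EZ(X^*)\ge0$. Moreover, for every random input $X$, every $\kappa\ge1$, and every $\Gamma\ge\max\{1,{\rm tr}P^2\}$,*
$$
\mathbb EZ(X)\le5\kappa\sqrt\Gamma\;\mathbb E[\max g-g(X)]+4\,\mathbb EZ(X^*)+2e^{-\kappa}\,\mathbb E\max Z .
$$

*Proof.* For $\eta>0$, define
$$
M(w)=\eta\log\sum_xe^{(\mu(x)+\langle\varphi_x,w\rangle)/\eta},\qquad H(w)={\rm tr}\big(P\nabla^2M(w)\big).
$$
The function $M$ is convex, so $H\ge0$. Its Hessian is bounded, and its gradient is a convex combination of the $\varphi_x$. It exceeds $\max_x(\mu(x)+\langle\varphi_x,w\rangle)$ by an amount between $0$ and $\eta\log|\mathcal X|$.

For $Y$ independent of $U$ and $\tau>0$, Gaussian integration by parts gives
$$
\mathbb E\langle U,\nabla M(\tau U+Y)\rangle=\tau\,\mathbb EH(\tau U+Y). \tag{12}
$$
Taking $\tau=1$ and $Y\sim N(0,A-P)$ shows that
$$
\mathbb E_{w\sim N(0,A)}H(w)\le\mathbb E\max Z\qquad\text{for every }A\succeq P. \tag{13}
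$$

Let $F(\tau)=\mathbb EM(\tau U+U')$, and let $p_u$ be the density of $N(0,I+uP)$. The function $F$ is convex, and (12) gives $F'(\tau)=\tau\int Hp_{\tau^2-1}\ge0$ for $\tau\ge1$. By dominated convergence, $F'(1)\to\mathbb EZ(X^*)$ as $\eta\to0$. This proves the first claim.

Set $u=1/(2\kappa\sqrt\Gamma)$ and $\tau=\sqrt{1+u}\le\sqrt{3/2}$. Pointwise, $g(X)+(\tau-1)Z(X)\le M(\tau U+U')$. We take expectations and use $F(\tau)\le F(1)+(\tau-1)F'(\tau)$ to get
$$
\mathbb EZ(X)\le\frac{\mathbb E[\max g-g(X)]+\eta\log|\mathcal X|}{\tau-1}+F'(\tau). \tag{14}
$$
Here $1/(\tau-1)=(\tau+1)/u\le5\kappa\sqrt\Gamma$.

It remains to compare $F'(\tau)$ with $F'(1)$. Put $\rho=p_u/p_0$, and let $a_i$ be the eigenvalues of $uP$, so that $\kappa a_i\le1/2$. In an eigenbasis of $P$, the function $p_0\rho^{\kappa+1}$ is a multiple of the centered Gaussian density with variances $(1+a_i)/(1-\kappa a_i)\ge1$. Its integral is
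$$
\prod_i(1+a_i)^{-\kappa/2}(1-\kappa a_i)^{-1/2}\le\exp\Big(\kappa^2\sum_ia_i^2\Big)\le e^{1/4}.
$$
Here we used $\log(1+a)\ge a-a^2/2$ for $a\ge0$, and $-\log(1-z)\le z+z^2$ for $0\le z\le1/2$.

Distinguishing the cases $\rho\le e$ and $\rho>e$ gives $\rho\le e+e^{-\kappa}\rho^{\kappa+1}$. Since $H\ge0$, inequality (13) now yields
$$
F'(\tau)=\tau\int Hp_0\rho\le\tau e\,F'(1)+\tau e^{1/4-\kappa}\,\mathbb E\max Z\le4F'(1)+2e^{-\kappa}\,\mathbb E\max Z .
$$
Substitute this into (14) and let $\eta\to0$. ∎

The second lemma handles arbitrary delays by grouping queries whose delays are similar. Define $\psi(S)=\mathbb E\,\mu(x^*;\mathcal D_S)$.

**Lemma B.2.** *There are deterministic sets $\mathcal M_t$, with $\mathcal N_{t-1}\subset\mathcal M_t\subset[t-1]$, having the following properties. Let $K_t$ be the posterior covariance matrix, given $\mathcal D_{\mathcal N_{t-1}}$, of the values $f(x_i)$ with $i\in\mathcal M_t\setminus\mathcal N_{t-1}$. Put $\Gamma_t=\log\det(I+\sigma_{\rm noise}^{-2}K_t)$. Then:*

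1. $\sum_t\sqrt{\mathbb E\,\sigma^2(x_t;\mathcal D_{\mathcal M_t})}\le4.5\sqrt{C_1T\gamma_T}$.
2. $\Gamma_t\le2\gamma_T$ *and* $\sum_t\Gamma_t\le4\Lambda Q\gamma_T$.
3. $\sum_t\big(\psi(\mathcal M_t)-\psi(\mathcal N_{t-1})\big)\le2\Lambda Q\,\mathbb Ef^*$.

*Proof.* Let $\ell_s$ be the number of iterations in $[T]$ at which query $s$ is pending. These iterations are $s+1,\dots,s+\ell_s$, and $\sum_s\ell_s\le QT$. Define the classes
$$
\mathcal C_0=\{s:\ell_s<Q\},\qquad\mathcal C_j=\{s:2^{j-1}Q\le\ell_s<2^jQ\}\quad(j\ge1).
$$
At most $\Lambda$ classes are nonempty, and $|\mathcal C_j|\le2^{1-j}T$ for $j\ge1$.

Enumerate a class $\mathcal C_j$ as $t_1<\dots<t_N$, and set
$$
\mathcal M_{t_i}=\mathcal N_{t_i-1}\cup\{t_1,\dots,t_{i-1}\}.
$$
We have $t_{i+Q}-t_i\ge2^{j-1}Q$ whenever $i+Q\le N$. This is immediate for $j=0$. If it failed for some $j\ge1$, the $Q$ queries $t_i,\dots,t_{i+Q-1}$ would all be pending at iteration $t_{i+Q}$, which is impossible. Thus $t_{i+2Q}-t_i\ge2^jQ$, which exceeds every delay in the class. It follows that
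$$
\{t_1,\dots,t_i\}\subset\mathcal N_{t_{i+2Q}-1}\qquad(i+2Q\le N). \tag{15}
$$

*Part 1.* Apply (1) to the queries of one class. Additional data reduce variances, so $\sum_{t\in\mathcal C_j}\sigma^2(x_t;\mathcal D_{\mathcal M_t})\le C_1\gamma_T$. Now use the Cauchy–Schwarz inequality within each class, together with $\sum_j\sqrt{|\mathcal C_j|}\le4.5\sqrt T$.

*Part 2.* Within a class, put
$$
a_l=\log\big(1+\sigma_{\rm noise}^{-2}\sigma^2(x_{t_l};\mathcal D_{\{t_1,\dots,t_{l-1}\}})\big).
$$
By (1), $\sum_la_l\le2\gamma_T$. Expand $\Gamma_{t_i}$ by the chain rule for determinants, adding the queries in increasing order. Query $t_l$ contributes at most $a_l$, and by (15) only indices with $i-2Q<l<i$ occur. Hence $\Gamma_{t_i}\le2\gamma_T$ and $\sum_i\Gamma_{t_i}\le4Q\gamma_T$. Summing over the classes gives the claim.

*Part 3.* Let $\mathcal N_{u-1}\subset S\subset S'\subset[u]$, and condition on $x_1,\dots,x_u$ and $(y_i)_{i\in S}$. By (F1), the increment $Z=\mu(\cdot\,;\mathcal D_{S'})-\mu(\cdot\,;\mathcal D_S)$ is centered and independent of $W=f-Z$. We have $Z(x^*)\ge\max(W+Z)-\max W$, and the right side has nonnegative mean by Jensen's inequality. Therefore $\psi(S)\le\psi(S')$.

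Applying this along $\mathcal N_0\subset\mathcal N_1\subset\cdots$ gives $\psi(\mathcal N_{t-1})\ge\psi(\emptyset)=0$. Applying it along the sets $\mathcal M_{t_i}\cup\mathcal N_{u-1}$, for $u\ge t_i$, and using (15) gives
$$
\psi(\mathcal M_{t_i})\le\psi(\mathcal N_{t_{i+2Q}-1})\qquad(i+2Q\le N).
$$
For the remaining indices, of which there are at most $2Q$, we use $\psi(\mathcal M_t)\le\mathbb E\max_x\mu(x;\mathcal D_{\mathcal M_t})\le\mathbb Ef^*$. The sum over one class therefore telescopes to at most $2Q\,\mathbb Ef^*$. ∎

**Proof of Theorem 2.** Define
$$
r_t=\mathbb E[\max g_t-g_t(x_t)\mid\mathcal F_t],\qquad
\Delta_t=\mathbb E[g_t(x_t)-\mu(x_t;\mathcal D_{\mathcal N_{t-1}})\mid\mathcal F_t].
$$
By (F1) and (F2), ${\rm BCR}_T=\sum_t\mathbb E[r_t+\Delta_t]$.

Given $\mathcal D_{t-1}^{\rm RKB}$, the law of $g_t$ is the posterior for that data set. Condition 1 and Jensen's inequality give
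$$
0\le r_t\le\sqrt{\zeta_t\,\mathbb E[\sigma^2(x_t;\mathcal D_{t-1})\mid\mathcal F_t]}+\xi_t. \tag{16}
$$
As in Sugiura et al. (2026), the Cauchy–Schwarz inequality and (1) yield $\sum_t\mathbb Er_t\le B_T$.

To bound $\Delta_t$, condition on $\mathcal F_t$ and write $g_t(x)=\mu(x;\mathcal D_{\mathcal N_{t-1}})+\langle\varphi_x,w\rangle$ with $w\sim N(0,I)$. Let $U$ be the conditional mean of $w$ given the fantasized observations with indices in $\mathcal M_t\setminus\mathcal N_{t-1}$. Then $U\sim N(0,I-\Sigma)$ and $w-U\sim N(0,\Sigma)$ are independent, where
$$
\Sigma^{-1}=I+\sigma_{\rm noise}^{-2}\sum_{i\in\mathcal M_t\setminus\mathcal N_{t-1}}\varphi_{x_i}\varphi_{x_i}^\top .
$$
We have $\sigma^2(x;\mathcal D_{\mathcal M_t})=\varphi_x^\top\Sigma\varphi_x$ and $\log\det\Sigma^{-1}=\Gamma_t$. The eigenvalues of $\Sigma$ lie in $(0,1]$, so
$$
\Sigma\succeq e^{-\Gamma_t}I,\qquad{\rm tr}(I-\Sigma)^2\le{\rm tr}(I-\Sigma)\le\Gamma_t .
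$$

Put $Z_t(x)=\langle\varphi_x,U\rangle$ and $s_t^2=\mathbb E[\sigma^2(x_t;\mathcal D_{\mathcal M_t})\mid\mathcal F_t]$. Let $X_t^*$ be uniform among the maximizers of $g_t$. The covariance of $Z_t$ is dominated by the prior covariance in the positive semidefinite order. Jensen's inequality therefore gives $\mathbb E[\max Z_t\mid\mathcal F_t]\le\mathbb Ef^*$.

If $\Gamma_t\le1$, then $\|\varphi_x\|^2\le e\,\sigma^2(x;\mathcal D_{\mathcal M_t})$, and (2) gives $\Delta_t\le\sqrt{eC_2}\,s_t$. If $\Gamma_t>1$, apply (2) to $\langle\varphi_x,w-U\rangle$, and apply Lemma B.1 to $Z_t$ with $\kappa=\Lambda$ and $\Gamma=\Gamma_t$. Every term below is nonnegative, so in both cases
$$
\Delta_t\le\sqrt{eC_2}\,s_t+5\Lambda\sqrt{\Gamma_t}\,r_t+4\,\mathbb E[Z_t(X_t^*)\mid\mathcal F_t]+2e^{-\Lambda}\,\mathbb Ef^*. \tag{17}
$$

We take expectations in (17) and sum each of its four terms over $t$.

- By Lemma B.2(1), the first term contributes at most $8\sqrt{C_1C_2T\gamma_T}$.
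- By (16), the Cauchy–Schwarz inequality, (1), and Lemma B.2(2), the second contributes at most
$$
5\Lambda\Big(\sqrt{\bar\zeta\cdot4\Lambda Q\gamma_T\cdot C_1\gamma_T}+\Xi\sqrt{2\gamma_T}\Big)\le10\Lambda^{3/2}\sqrt{C_1\bar\zeta Q}\,\gamma_T+8\Lambda\Xi\sqrt{\gamma_T}.
$$
- By (F2), $\mathbb EZ_t(X_t^*)=\psi(\mathcal M_t)-\psi(\mathcal N_{t-1})$. By Lemma B.2(3), the third term contributes at most $8\Lambda Q\,\mathbb Ef^*$.
- Since $e^{-\Lambda}\le Q/(4T)$, the fourth contributes at most $Q\,\mathbb Ef^*/2$.

Adding $B_T$ completes the proof. ∎

## C Proofs of Corollaries 3 and 4

**Proof of Corollary 3.** The four standard algorithms have $\bar\zeta=O(\mathcal L)$ and $\Xi=O(1)$. We also have $\Lambda=O(\sqrt T)$ and the trivial bound ${\rm BCR}_T\le2T\,\mathbb Ef^*=O(T\sqrt{\mathcal L})$. Theorem 2 thus gives
$$
{\rm BCR}_T=O\Big(\sqrt{\mathcal L}\,\big(\sqrt{T\gamma_T}+\min\{T,\Lambda^{3/2}\sqrt Q\,\gamma_T\}+\Lambda Q\big)\Big).
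$$
This proves the bound when $b\ge1/2$. The minimum is at most the geometric mean of its arguments, which is $\Lambda^{3/4}Q^{1/4}\sqrt{T\gamma_T}$. This proves the bound when $a\ge1/4$.

Conversely, let $a<1/4$ and $b<1/2$. Take $T=Q^{\lceil q\rceil+1}$ and the instance in (4). The proposed bound, divided by $T\sqrt{\mathcal L}$, is
$$
\tilde O\big(Q^{a-1/4}+Q^{b-1/2}+Q^{-1}\big).
$$
This tends to zero as $Q\to\infty$, contradicting (4). ∎

**Proof of Corollary 4.** We use an elementary bound for KB-UCB as a baseline and claim no novelty for it.

Write $\bar\mu_t$ and $\bar\sigma_t$ for the posterior mean and standard deviation given $\mathcal D_{\mathcal N_{t-1}}$, and put $\sigma_t=\sigma(\cdot\,;\mathcal D_{t-1})$. Imputing the posterior mean leaves it unchanged, so KB-UCB maximizes $\bar\mu_t+\lambda_t\sigma_t$. We have
$$
\mathbb E[f^*-\bar\mu_t(x^*)-\lambda_t\bar\sigma_t(x^*)]\le\sum_x\mathbb E\big(f(x)-\bar\mu_t(x)-\lambda_t\bar\sigma_t(x)\big)_+\le|\mathcal X|\phi(\lambda_t)=t^{-2}.
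$$
Since $\mathbb Ef(x_t)=\mathbb E\bar\mu_t(x_t)$, the selection rule gives
$$
\mathbb E[f^*-f(x_t)]\le t^{-2}+\lambda_T\,\mathbb E\big[\bar\sigma_t(x^*)-\sigma_t(x^*)+\sigma_t(x_t)\big].
$$
In batch $j$, we have $\bar\sigma_t(x^*)-\sigma_t(x^*)\le\sigma(x^*;\mathcal D_{(j-1)Q})-\sigma(x^*;\mathcal D_{jQ})$. These differences therefore sum to at most $Q$ over all iterations. By (1),
$$
{\rm BCR}_T(\text{KB-UCB})\le\frac{\pi^2}6+\lambda_T\big(Q+\sqrt{C_1T\gamma_T}\big).
$$
The same bound holds for sequential UCB, for which $\bar\sigma_t=\sigma_t$.

Now take $T=Q^2$ and the instance in (4). Since $\lambda_T\le2\sqrt{\mathcal L}$, the last bound is $O(T\sqrt{\mathcal L}\,Q^{-1/4}\log Q)$. On the same instance, RKB-UCB has regret at least $cT\sqrt{\mathcal L}$. ∎

## D Condition 1 for the four standard algorithms

The following values are collected in Appendix F of Sugiura et al. (2026). For UCB, $\zeta_t=\lambda_t^2$ and $\xi_t=t^{-2}$. For IR-UCB and PIMS, $\zeta_t=C_2$ and $\xi_t=0$.

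For EIMS, we give a version of the argument of Takeno et al. (2025), to make explicit that $k(x,x)\ge1/4$ suffices. Fix a data set of size $t-1$, with posterior mean $\mu$ and standard deviation $\sigma$. In a feature representation of the prior, the posterior precision is at most $tI$. Hence $\sigma^2(x)\ge k(x,x)/t\ge1/(4t)$.

Put $u(x)=(\lambda_t-\mu(x))/\sigma(x)$ and $u_0=(\min_xu(x))_+$. Evaluating $u$ at the maximizer of the sample path, the bound preceding (2) gives $\mathbb Eu_0^2\le C_2$.

The AF equals $\sigma(x)h(u(x))$, where
$$
h(u)=\mathbb E_z(z-u)_+=\phi(u)\int_0^\infty y\,e^{-uy-y^2/2}\,dy .
$$
Both $h(u)$ and $e^{u^2/2}h(u)$ are decreasing. The selected input $x$ satisfies $h(u(x))\ge(4t)^{-1/2}h(u_0)$, and therefore $u(x)_+^2\le u_0^2+\log(4t)$.

The expected regret is $\mathbb E[\lambda_t-\mu(x)]=\mathbb E[u(x)\sigma(x)]$. By the Cauchy–Schwarz inequality, Condition 1 holds with $\zeta_t=C_2+\log(4t)$ and $\xi_t=0$.
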